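\documentclass[11pt, a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm,url}

\title{A short proof of the pseudo-Siggers theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\tuple}[1]{\mathbf{#1}}
\newcommand{\relstr}[1]{\mathbb{#1}}
\newcommand{\clone}[1]{\mathcal{#1}}
\newcommand{\trivclone}{\clone{P}}

\begin{document}

\begin{abstract}
Barto and Pinsker proved that an $\omega$-categorical core has polymorphisms $\alpha,\beta,s$ with $\alpha s(x,y,x,z,y,z)\approx\beta s(y,x,z,x,z,y)$ precisely when no stabilizer of its polymorphism clone maps homomorphically to the clone of projections, and precisely when no stabilizer does so continuously. We give a short, self-contained proof of this theorem.

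A composition argument turns the absence of continuous homomorphisms directly into an operation satisfying Taylor-like equations, up to automorphisms, on a prescribed finite set. Applying one such operation to one triangle of an extremal graph then proves the pseudoloop lemma on which the theorem rests. We use no quotient graphs and no theorem on finite graphs or finite algebras.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

An instance of the Constraint Satisfaction Problem $\CSP(\relstr{A})$ of a relational structure $\relstr{A}$ in a finite language is a finite conjunction of atomic formulas, and the task is to decide whether it is satisfiable in $\relstr{A}$. For a large class of infinite structures, the border between the tractable and the hard problems of this kind is the subject of a conjecture of Bodirsky and Pinsker. A theorem of Barto and Pinsker~\cite{BP16,BP20} describes the conjectured border by a single identity. We recall this theorem and its existing proofs, and then give a simpler one.

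Definitions are collected in Section~\ref{sect:notation}. Throughout, structures have a non-empty and at most countable domain. Their language may be infinite unless we speak of their CSP.

\subsection{The pseudo-Siggers theorem}
Every $\omega$-categorical structure has the same CSP as some $\omega$-categorical core $\relstr{A}$~\cite{Bod07}. If $\relstr{A}$ primitively positively (pp-) interprets all finite structures with parameters, then this CSP is NP-hard. The conjecture predicts that for reducts of finitely bounded homogeneous structures it is in P otherwise.

The hardness condition can be read off the polymorphism clone $\Pol(\relstr{A})$. By~\cite{BoP15}, an $\omega$-categorical structure $\relstr{A}$ pp-interprets all finite structures with parameters if and only if some stabilizer $\Pol(\relstr{A},c_1,\dots,c_n)$ has a continuous clone homomorphism to the clone $\trivclone$ of projections. The following theorem removes the topology from this criterion.

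\begin{theorem}[Barto and Pinsker~\cite{BP16}]\label{thm:main}
For every $\omega$-categorical core $\relstr{A}$, the following statements are equivalent.
\begin{itemize}
\item[(i)] No stabilizer $\Pol(\relstr{A},c_1,\dots,c_n)$ has a continuous clone homomorphism to $\trivclone$.
\item[(ii)] No stabilizer $\Pol(\relstr{A},c_1,\dots,c_n)$ has a clone homomorphism to $\trivclone$.
\item[(iii)] There are a $6$-ary $s\in\Pol(\relstr{A})$ and unary $\alpha,\beta\in\Pol(\relstr{A})$ satisfying the pseudo-Siggers identity
\begin{equation}\label{eq:siggers}
\alpha s(x,y,x,z,y,z)\approx\beta s(y,x,z,x,z,y).
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Earlier proofs}
The difficult implication is the one from (i) to (iii). Following Siggers's treatment of finite structures~\cite{Sig10}, it is reduced in~\cite{BP16} to the \emph{pseudoloop lemma}: under (i), an invariant graph containing a triangle has an edge inside an orbit.

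The proof of this lemma in~\cite{BP16,BP20} is modeled on Bulatov's proof~\cite{Bul05} of the Hell--Ne\v{s}et\v{r}il theorem~\cite{HN90}. It takes a minimal counterexample and proceeds in three stages. First, an induction on chains of diamonds allows one to pass to a diamond-free quotient. Second, a separate lemma bounds the size of the powers of the triangle $\relstr{K}_3$ which embed into that quotient. Third, results quoted from~\cite{Bul05} on homomorphic images of such powers yield a pp-interpretation of $\relstr{K}_3$. The link with (i) is then provided by~\cite{BoP15}.

Barto, Bodor, Kozik, Mottet, and Pinsker~\cite{BBKMP23} proved a more general pseudoloop lemma, which covers all non-bipartite graphs. Their argument relies on a substantial theorem on finite digraphs, proved in the same paper. For further work on digraphs see~\cite{BKNP25}.

Gillibert, Jonu\v{s}as, and Pinsker~\cite{GJP19} found a more elementary way to~\eqref{eq:siggers}, related to Ol\v{s}\'ak's proof of Siggers's theorem~\cite{Ols18}. It starts from hypotheses stronger than (i), namely that non-trivial identities of height~$1$ hold globally, or that Taylor identities hold locally. They suggested that a simple proof might come from constructing a pseudo-Taylor operation first.

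\subsection{The result}
We prove Theorem~\ref{thm:main} in full and from first principles, following a local version of that suggestion. Two observations make this possible.

The first is that (i) directly provides, for any finite set $T$ of at least two tuples of equal length, a polymorphism which is \emph{pseudo-Taylor on $T$} (Lemma~\ref{lem:taylor}). This is a weak property, and the arity of the polymorphism depends on $T$. The second observation is that it suffices nonetheless. Take a counterexample to the pseudoloop lemma with as few vertices as possible, and then with as many edges as possible. A polymorphism which is pseudo-Taylor on a single triangle forces this graph to have a loop.

The first and the third stage of the original proof thereby disappear, as does the translation between pp-interpretations and clone homomorphisms. From the second stage we keep one construction.

\subsection{Outline and proof strategy}
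Section~\ref{sect:loop} proves the pseudoloop lemma, and Section~\ref{sect:main} deduces the theorem. Section~\ref{sect:disc} recovers the original form of the lemma and comments on the method.

Several ingredients are borrowed, although we prove all of them. The minimal counterexample, the relations $S$ and $Q$ in Steps~1 and~2 of Lemma~\ref{lem:loop}, and the argument that $Q$ has no pseudoloop are adapted from~\cite[Lemma~3.5]{BP16}. The computation in a power of the triangle in Step~3 also has a counterpart there. In~\cite{BP16} these ideas serve only to bound the embedded powers of $\relstr{K}_3$. The use of star products in Lemma~\ref{lem:taylor} goes back to Taylor~\cite{Tay77}. The passage from maps preserving identities of height~$1$ to clone homomorphisms on a stabilizer, of which that lemma contains an instance, has been studied in~\cite{BOP18,BM18,BKOPP19}. The routine arguments of Section~\ref{sect:main} are those of~\cite[Section~4]{BP16}.

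\section{Definitions and Notation}\label{sect:notation}

\subsection{Clones and topology}
A \emph{polymorphism} of a structure $\relstr{A}$ with domain $A$ is an operation $A^m\to A$, $m\geq1$, which preserves every relation of $\relstr{A}$. Operations are always applied to tuples componentwise. The set $\Pol(\relstr{A})$ of polymorphisms contains the projections and is closed under composition. The same is true of the \emph{stabilizer} $\Pol(\relstr{A},c_1,\dots,c_n)$, which consists of the polymorphisms $f$ with $f(c_j,\dots,c_j)=c_j$ for all $j$. Unary polymorphisms are called \emph{endomorphisms}.

We write $\trivclone$ for the clone of projections on a two-element set. A \emph{clone homomorphism} is a map which preserves arities, projections, and composition; it therefore preserves identities. Continuity refers to the topology of pointwise convergence, with $A$ discrete. Pointwise limits of polymorphisms are polymorphisms.

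\subsection{Orbits and cores}
The orbit of a tuple $u\in A^k$ under $\Aut(\relstr{A})$ is denoted by $O(u)$, and $u\sim v$ means $O(u)=O(v)$. The structure $\relstr{A}$ is \emph{$\omega$-categorical} if $A^k$ has finitely many orbits for every $k$. Such a structure is a \emph{core} if $e(u)\sim u$ for every endomorphism $e$ and every finite tuple $u$, that is, if the automorphisms are dense in the endomorphisms. In a core we have in particular
\begin{equation}\label{eq:core}
f(u,\dots,u)\sim u\qquad\text{for all } f\in\Pol(\relstr{A}),\ u\in A^k.
\end{equation}

\subsection{Invariant relations}
A relation on $A^k$ is \emph{invariant} if all polymorphisms of $\relstr{A}$ preserve it. For an $\omega$-categorical core $\relstr{A}$, we shall freely use three facts.
\begin{itemize}
\item A relation defined from invariant relations by conjunction and existential quantification (a \emph{pp-definition}) is invariant, as one sees by applying a polymorphism to the witnesses.
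\item Invariant relations are unions of orbits. Hence $A^k$ carries only finitely many of each arity.
\item Orbits are invariant. Indeed, if $f$ is a polymorphism and $\gamma_1,\dots,\gamma_m$ are automorphisms, then $x\mapsto f(\gamma_1x,\dots,\gamma_mx)$ is an endomorphism, and so $f(\gamma_1u,\dots,\gamma_mu)\sim u$.
\end{itemize}

\section{The Pseudoloop Lemma}\label{sect:loop}

\begin{definition}
A \emph{graph} on $A^k$ is a symmetric binary relation on $A^k$. Its \emph{support} is the set of elements having a neighbor. A \emph{triangle} consists of elements $a,b,c$ such that $(a,b)$, $(b,c)$, $(c,a)$ are edges; we do not require them to be distinct. A \emph{pseudoloop} is an edge $(u,v)$ with $u\sim v$.
\end{definition}

\begin{lemma}[The pseudoloop lemma]\label{lem:loop}
Let $\relstr{A}$ be an $\omega$-categorical core satisfying item~(i) of Theorem~\ref{thm:main}, and let $k\geq1$. Then every invariant graph on $A^k$ which contains a triangle has a pseudoloop.
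\end{lemma}

Item (i) enters the proof only through the following notion.

\begin{definition}
An $m$-ary polymorphism $t$ is \emph{pseudo-Taylor on} a set $T\subseteq A^k$ if for every $i\leq m$ there are $\tuple{p},\tuple{q}\in T^m$ with $p_i\neq q_i$ and $t(\tuple{p})\sim t(\tuple{q})$.
\end{definition}

Lemma~\ref{lem:taylor} below, whose proof does not use Lemma~\ref{lem:loop}, shows that under (i) such a polymorphism exists for every finite $T$ with at least two elements.

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Suppose there is a counterexample.\bigskip

\noindent\textit{Step 0: An extremal graph.} Call a graph on $A^k$ \emph{admissible} if it is non-empty, invariant, has no pseudoloop, and each of its edges lies in a triangle. The edges of our counterexample which lie in a triangle form an admissible graph. Among the finitely many admissible graphs, choose $R$ such that its support $V$ is minimal under inclusion, and such that $R$ is maximal among the admissible graphs with support $V$. Unless stated otherwise, neighbors and triangles now refer to $R$. We have:
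\begin{equation}\label{eq:min}
\text{every invariant set $U\subseteq A^k$ which contains a triangle contains $V$.}\tag{$*$}
\end{equation}
This is because the edges of the triangles inside $U$ form an admissible graph whose support lies in $U\cap V$.\bigskip

\noindent\textit{Step 1: An auxiliary relation.} For $u,v\in A^k$, set
\[
W(u,v):=\{w\in A^k : \text{some common neighbor of $u$ and $v$ has a neighbor in $O(w)$}\}.
\]
Since automorphisms preserve $R$, this set is defined by
\[
\exists u',v',z\;\bigl((u',v')\in O(u,v)\wedge R(u',z)\wedge R(v',z)\wedge R(z,w)\bigr),
\]
and so it is invariant. Let $S(u,v)$ mean that $V\subseteq W(u,v)$. The relation $S$ is invariant too: it is the conjunction, over the finitely many orbits $O\subseteq V$, of the formulas
\[
\exists z,w\;\bigl(R(u,z)\wedge R(v,z)\wedge R(z,w)\wedge w\in O\bigr).
\]
By~\eqref{eq:min}, $S(u,v)$ holds as soon as $W(u,v)$ contains a triangle. In particular $S(u,u)$ holds for all $u\in V$, because $W(u,u)$ contains every triangle through $u$.\bigskip

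\noindent\textit{Step 2: A rule for finding edges.} We claim that $R$ is equal to the relation
\[
Q(u,v):\leftrightarrow\exists w,u',v'\;\bigl(R(u,w)\wedge R(v,w)\;\wedge\; S(u,u')\wedge R(u',v)\;\wedge\; S(v,v')\wedge R(v',u)\bigr).
\]
Clearly $Q$ is an invariant graph. It contains $R$: take $u'=u$, $v'=v$, and let $w$ complete the edge $(u,v)$ to a triangle. The first two conjuncts then show that $Q$ has support $V$ and that each edge of $Q$ lies in a triangle of $Q$. By the maximality of $R$, it remains to show that $Q$ has no pseudoloop.

Suppose that $Q(u,v)$ and $u\sim v$. Take $u'$ with $S(u,u')$ and $R(u',v)$, and complete the edge $(u',v)$ to a triangle $u',v,c$. As $c\in V\subseteq W(u,u')$, some common neighbor $z$ of $u$ and $u'$ has a neighbor in $O(c)$. Let $U$ be the invariant set of all elements with a neighbor in $O(z)$. It contains $u'$, $u$, and an element of $O(c)$. Being a union of orbits, it thus contains the triangle $u',v,c$. Now~\eqref{eq:min} gives $z\in U$, so that $R$ has a pseudoloop. This contradiction proves $Q=R$.\bigskip

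\noindent\textit{Step 3: A loop.} Let $T$ be a triangle; it has three elements since $R$ has no loop. By Lemma~\ref{lem:taylor} there is a polymorphism $t$, say of arity $m$, which is pseudo-Taylor on $T$. We show that
\[
R(t(\tuple{x}),t(\tuple{y}))\qquad\text{for all }\tuple{x},\tuple{y}\in T^m.
\]
For $\tuple{x}=\tuple{y}$ this gives a loop, which is the final contradiction.

We use induction on the number of coordinates in which $\tuple{x}$ and $\tuple{y}$ agree. If there is none, we call the two tuples \emph{apart}; their images are then adjacent because $t$ preserves $R$. So assume that $x_i=y_i$ for some $i$. Pick $\tuple{p},\tuple{q}\in T^m$ with $p_i\neq q_i$ and $t(\tuple{p})\sim t(\tuple{q})$. Exchanging them if necessary, we have $p_i\neq x_i$. Obtain $\tuple{x}'$ from $\tuple{x}$, and $\tuple{y}'$ from $\tuple{y}$, by changing the $i$-th entry to the element of $T\setminus\{x_i,p_i\}$. The induction hypothesis gives
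\[
R(t(\tuple{x}'),t(\tuple{y}))\quad\text{and}\quad R(t(\tuple{y}'),t(\tuple{x})).
\]

The set $W:=W(t(\tuple{x}),t(\tuple{x}'))$ contains $t(\tuple{r})$ for every $\tuple{r}\in T^m$ with $r_i\neq p_i$. To see this, put $z_i:=p_i$ and choose $z_j\in T\setminus\{x_j,r_j\}$ for $j\neq i$; then $\tuple{z}$ is apart from each of $\tuple{x}$, $\tuple{x}'$, and $\tuple{r}$. In particular $W$ contains $t(\tuple{q})$, and hence also $t(\tuple{p})$, which lies in the same orbit. If $\sigma$ is a $3$-cycle on $T$, then $W$ contains $t(\sigma\tuple{p})$ and $t(\sigma^2\tuple{p})$ as well. The tuples $\tuple{p},\sigma\tuple{p},\sigma^2\tuple{p}$ are pairwise apart, so $W$ contains a triangle. The same reasoning applies to $\tuple{y},\tuple{y}'$, and Step~1 yields
\[
S(t(\tuple{x}),t(\tuple{x}'))\quad\text{and}\quad S(t(\tuple{y}),t(\tuple{y}')).
\]
Finally, $t(\tuple{x})$ and $t(\tuple{y})$ have a common neighbor, as some tuple in $T^m$ is apart from both $\tuple{x}$ and $\tuple{y}$. Thus $Q(t(\tuple{x}),t(\tuple{y}))$ holds, and Step~2 completes the induction.
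\end{proof}

\begin{lemma}\label{lem:taylor}
Let $\relstr{A}$ be an $\omega$-categorical core satisfying item~(i) of Theorem~\ref{thm:main}, and let $T\subseteq A^k$ be finite with $|T|\geq2$. Then some polymorphism of $\relstr{A}$ is pseudo-Taylor on $T$.
\end{lemma}

\begin{proof}
Let $\clone{D}$ be the stabilizer of $\Pol(\relstr{A})$ by all entries of the tuples in $T$, so that $f(a,\dots,a)=a$ for $f\in\clone{D}$ and $a\in T$. A \emph{coloring} is a map $\chi\colon A^k\to T$ which is constant on each orbit. There are only finitely many colorings. We say that $\chi$ \emph{decodes} an $m$-ary $f\in\clone{D}$ if there is an $i\leq m$ such that
\[
\chi f(\tuple{x})=x_i\qquad\text{for all }\tuple{x}\in T^m.
\]
Since $|T|\geq 2$, this $i$ is unique, and we call it the \emph{index} of $f$.\bigskip

\noindent\textit{Step 1: No coloring decodes all of $\clone{D}$.} Suppose that $\chi$ does. Let $\xi\colon\clone{D}\to\trivclone$ send each $m$-ary operation of index $i$ to the $i$-th $m$-ary projection. Then $\xi$ is continuous, since in each arity $\xi(f)$ is determined by the values of $f$ on a fixed finite set. As $\chi$ decodes the identity map, it fixes $T$ pointwise, and so $\xi$ preserves projections. We show that $\xi$ also preserves composition, which contradicts (i).

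Let $f\in\clone{D}$ be $m$-ary of index $i$, and let $g_1,\dots,g_m\in\clone{D}$ be $l$-ary. Consider the $2l$-ary operation
\[
h(\tuple{x},\tuple{y}):=f\bigl(g_1(\tuple{y}),\dots,g_{i-1}(\tuple{y}),\,g_i(\tuple{x}),\,g_{i+1}(\tuple{y}),\dots,g_m(\tuple{y})\bigr)
\]
of $\clone{D}$. Fix distinct $a,b\in T$. For $\tuple{x}=(a,\dots,a)$ and $\tuple{y}=(b,\dots,b)$, the value of $h$ is $f(b,\dots,b,a,b,\dots,b)$, which has color $a$. The index of $h$ therefore belongs to the block $\tuple{x}$, and so on $T^{2l}$ the color of $h(\tuple{x},\tuple{y})$ does not depend on $\tuple{y}$. Comparing $\tuple{y}=\tuple{x}$ with $\tuple{y}=(b,\dots,b)$ gives
\[
\chi f\bigl(g_1(\tuple{x}),\dots,g_m(\tuple{x})\bigr)=\chi f\bigl(b,\dots,b,g_i(\tuple{x}),b,\dots,b\bigr)\qquad\text{for all }\tuple{x}\in T^l.
\]
This holds for every choice of $g_1,\dots,g_m$, and the right-hand side involves only $g_i$. Hence the left-hand side is unchanged when every $g_j$ is replaced by $g_i$. Using~\eqref{eq:core}, we get
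\[
\chi f\bigl(g_1(\tuple{x}),\dots,g_m(\tuple{x})\bigr)=\chi f\bigl(g_i(\tuple{x}),\dots,g_i(\tuple{x})\bigr)=\chi g_i(\tuple{x})\qquad\text{for all }\tuple{x}\in T^l.
\]
Thus $\xi(f(g_1,\dots,g_m))=\xi(g_i)=\xi(f)(\xi(g_1),\dots,\xi(g_m))$, as required.\bigskip

\noindent\textit{Step 2: Some $t\in\clone{D}$ is decoded by no coloring.} The \emph{star product} of an $m$-ary $f\in\clone{D}$ and an $l$-ary $g\in\clone{D}$ is the $ml$-ary operation
\[
f\star g:=f\bigl(g(x_{11},\dots,x_{1l}),\dots,g(x_{m1},\dots,x_{ml})\bigr)\in\clone{D}.
\]
For arguments in $T$, the substitution $x_{ij}:=x_i$ turns it into $f(\tuple{x})$, and the substitution $x_{ij}:=x_j$ turns it into $f(g(\tuple{x}),\dots,g(\tuple{x}))\sim g(\tuple{x})$. So a coloring which decodes $f\star g$ decodes both $f$ and $g$. By Step~1 we can choose, for each of the finitely many colorings, an operation in $\clone{D}$ which it does not decode. Let $t$ be an iterated star product of these operations. Then no coloring decodes $t$.\bigskip

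This $t$ is pseudo-Taylor on $T$. Otherwise there is an $i$ such that $t(\tuple{p})\sim t(\tuple{q})$ implies $p_i=q_i$ for all tuples $\tuple{p},\tuple{q}$ over $T$. We could then give the orbit of each $t(\tuple{p})$ the color $p_i$, and the remaining orbits arbitrary colors. The resulting coloring would decode $t$.
\end{proof}

\section{Proof of the main result}\label{sect:main}

The pseudoloop lemma will give the pseudo-Siggers identity on each finite set. This is enough, by the usual compactness argument.

\begin{lemma}\label{lem:compact}
Let $\relstr{A}$ be $\omega$-categorical. Suppose that for every non-empty finite $F\subseteq A$ there are $s,\alpha,\beta\in\Pol(\relstr{A})$ satisfying~\eqref{eq:siggers} for all $x,y,z\in F$. Then some $s,\alpha,\beta\in\Pol(\relstr{A})$ satisfy~\eqref{eq:siggers} on all of $A$.
\end{lemma}

\begin{proof}
Let $I$ be at most countable and let $f_1,f_2,\dots$ be maps $I\to A$. We first observe that, after passing to a subsequence, there are automorphisms $\gamma_j$ such that $\gamma_jf_j$ converges pointwise. Write $I$ as the union of finite sets $I_1\subseteq I_2\subseteq\cdots$. Each $A^{I_j}$ has finitely many orbits, so a diagonal argument gives a subsequence in which $f_j|_{I_j}\sim f_{j+1}|_{I_j}$ for all $j$. Now choose the $\gamma_j$ successively so that $\gamma_{j+1}f_{j+1}$ agrees with $\gamma_jf_j$ on $I_j$.

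Write $A$ as the union of non-empty finite sets $F_1\subseteq F_2\subseteq\cdots$, and let $s_j,\alpha_j,\beta_j$ satisfy~\eqref{eq:siggers} on $F_j$. For any automorphisms $\gamma,\delta$, the operations $\gamma s_j$, $\delta\alpha_j\gamma^{-1}$, $\delta\beta_j\gamma^{-1}$ satisfy~\eqref{eq:siggers} on $F_j$ as well. Using the freedom in $\gamma$ and the observation for $I=A^6$, we may assume that $s_j$ converges to some $s$. Next view $(\alpha_j,\beta_j)$ as one map on the disjoint union of two copies of $A$. Using the freedom in $\delta$, we may assume that also $\alpha_j$ and $\beta_j$ converge, say to $\alpha$ and $\beta$. The limits are polymorphisms. For fixed $x,y,z\in A$ and large $j$,
\[
\alpha s(x,y,x,z,y,z)=\alpha_js_j(x,y,x,z,y,z)=\beta_js_j(y,x,z,x,z,y)=\beta s(y,x,z,x,z,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i), and let $F\subseteq A$ be finite and non-empty. Put $k:=|F|^3$, and choose $a,b,c\in A^k$ such that the triples $(a_j,b_j,c_j)$ run through $F^3$. The relation
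\[
R:=\bigl\{\bigl(s(a,b,a,c,b,c),\,s(b,a,c,a,c,b)\bigr) : s\in\Pol(\relstr{A})\text{ is $6$-ary}\bigr\}
\]
is the smallest invariant relation on $A^k$ containing the pairs $(a,b)$, $(b,a)$, $(a,c)$, $(c,a)$, $(b,c)$, $(c,b)$. Hence it is symmetric and contains a triangle. By Lemma~\ref{lem:loop} it has a pseudoloop, which means that
\[
\alpha s(a,b,a,c,b,c)=s(b,a,c,a,c,b)
\]
for some polymorphism $s$ and some automorphism $\alpha$. Read coordinate by coordinate, this is~\eqref{eq:siggers} on $F$, with $\beta$ the identity map. Lemma~\ref{lem:compact} now gives (iii).

Assume (iii), and let $c=(c_1,\dots,c_n)\in A^n$. Put $d:=s(c,\dots,c)$, so that $\alpha(d)=\beta(d)$ by~\eqref{eq:siggers}. As $\relstr{A}$ is a core, there are automorphisms $\gamma,\delta$ with $\gamma(d)=c$ and $\delta\alpha(d)=c$. The operations $\gamma s$, $\delta\alpha\gamma^{-1}$, $\delta\beta\gamma^{-1}$ then lie in $\Pol(\relstr{A},c_1,\dots,c_n)$ and satisfy~\eqref{eq:siggers}. Projections cannot satisfy~\eqref{eq:siggers}, since its two sides carry different variables in each of the six positions. So this stabilizer has no clone homomorphism to $\trivclone$, which proves (ii).

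Finally, (ii) clearly implies (i).
\end{proof}

\section{Discussion}\label{sect:disc}

The pseudoloop lemma of~\cite{BP16} is phrased in terms of pp-interpretations. That form is not needed for Theorem~\ref{thm:main}, but it follows from Lemma~\ref{lem:loop} and the theorem of~\cite{BoP15} stated in the introduction.

\begin{corollary}[{\cite[Lemma~3.2]{BP16}}]
Let $\clone{G}$ be a permutation group on an at most countable set $A$, with finitely many orbits on $A^k$ for every $k$. Let $R$ be a graph on $A$ which is preserved by $\clone{G}$, contains a triangle, and has no edge inside an orbit of $\clone{G}$. Then $R$ and the orbits of $\clone{G}$ on finite tuples together pp-interpret all finite structures with parameters.
\end{corollary}

\begin{proof}
Let $\relstr{A}$ be the structure on $A$ whose relations are $R$ and these orbits. We have $\clone{G}\subseteq\Aut(\relstr{A})$, and every endomorphism of $\relstr{A}$ keeps each tuple in its $\clone{G}$-orbit. Hence $\relstr{A}$ is an $\omega$-categorical core with the same orbits as $\clone{G}$. By Lemma~\ref{lem:loop} for $k=1$, it fails item~(i), and~\cite{BoP15} applies.
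\end{proof}

For a finite structure containing all singleton relations, the only endomorphism is the identity map. In this case the argument above is a complete proof of Siggers's theorem~\cite{Sig10} for its polymorphism clone.

The order of the choices in Section~\ref{sect:loop} explains why a local notion of pseudo-Taylor operation is enough. The extremal graph is chosen first, then the triangle, and only then the operation $t$, which is never applied to elements outside that triangle. Neither the arity of $t$ nor its identities elsewhere play any role.

The proof does rely on the symmetry of the graph, and on the fact that any two vertices of a power of $\relstr{K}_3$ have a common neighbor. As it stands, it therefore gives neither the extension to all non-bipartite graphs in~\cite{BBKMP23} nor the $4$-ary pseudo-Siggers identity asked for in~\cite{BP16}.

\end{document}
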